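# Convolutional Neural Networks as shift-varying 2-D systems: LipSDP accuracy from memory of order √depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gramlich, Pauli, Scherer, Allgöwer and Ebenbauer use 2-D dissipativity to bound the Lipschitz constant of a convolutional Neural Network (CNN) with fully connected layers. Their bound is cheaper than LipSDP, but can exceed it by an arbitrary factor. We close this gap with pixel-dependent storage functions whose memory is lengthened $m$-fold in one direction. The resulting linear matrix inequalities have an order independent of the image size. For $l$ convolutional layers, their bound is within $\cos(\pi/(m+1))^{-l}$ of LipSDP, for all weights, channel numbers, image sizes and fully connected layers. The worst-case ratio is $\exp(\Theta(l/m^2))$, so this rate is optimal. We also show that making the original inequality exact for one layer with $c$ channels and kernel order $r$ can require $\Omega(c^2r^2)$ states, whatever the realization.

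## I. Introduction

A Lipschitz bound limits how far a perturbation of the input can move the output of a Neural Network. Robust control supplies such bounds because common activation functions are slope-restricted. The standard benchmark for accuracy is the semidefinite program LipSDP [2], [3], which has one multiplier per neuron.

For CNNs, the order of its linear matrix inequality (LMI) is proportional to the number of pixels. Chordal splitting [4], first-order methods [5] and recursive reformulations [6] reduce the cost, but still operate on entire feature maps. The method of [7] cuts feature maps into pieces and combines the bounds for the pieces.

A second line of work exploits the dynamics of convolutions. Following the 1-D results of [8], Gramlich et al. [1] realize a CNN as a 2-D Lur'e system. Their Theorem 6 couples a dissipation inequality for this system to an LMI for the fully connected layers. Later work gave smaller realizations [9], the layer-wise method of [10], and a parametrization for training [11]. These savings cost accuracy: on an MNIST network, [1] reports the bound 23.9, where LipSDP gives 12.0. Loss can arise from the realization, from using the same multipliers at all pixels, and from the interface to the fully connected layers. To our knowledge, no method with LMIs of bounded order has been proved to approach LipSDP on such networks.

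We remove all three losses. Sections II and III introduce a hierarchy of shift-varying dissipation inequalities. Section IV shows that its first level is at least as accurate as [1, Theorem 6] with the explicit realizations of [1] or [9]. It also shows that the hierarchy converges to LipSDP at a rate that depends only on the depth. Section V proves that this rate is optimal and gives a lower bound for arbitrary realizations. In particular, the exactness of the redundant realization observed in [1, Example 2] does not extend to all kernels.

Several of our tools are known. An asymptotically exact hierarchy for linear 2-D systems is given in [12]. Sums of squares on the torus are treated in [13], with $O(m^{-2})$ rates in [14]. We use the IMS localization idea [15], the splitting of banded positive matrices [16], and the idea of arrow decomposition [17]. Our lower bounds start from the forms of Choi [18] and Motzkin [19] and a rescaling argument of Reznick [20]. That sums of squares on the torus admit no uniform degree bound is due to Scheiderer [21].

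## II. Convolutional Neural Networks and 2-D systems

Pixels are points $i=(i_1,i_2)\in\mathbb Z^2$, and $e_1,e_2$ are the unit vectors. Intervals of pixels are integer intervals. We identify a quadratic form with its symmetric matrix.

> **Hybrid Neural Network.** Let $1\le l\le L$ and $r\ge1$. We consider
> $$\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\cdots\circ\sigma\circ\mathcal A_1,\qquad \mathcal A_k(w)=W_kw+b_k,$$
> where $\sigma$ acts entrywise and has slope in $[0,1]$. For $0\le k\le l$, the $k$-th signal has $c_k$ channels, lives on a finite set $\Omega_k\subset\mathbb Z^2$, and is extended by zero. The first $l$ layers are convolutional:
> $$(W_kw)(i)=(K_k*w)(i)=\sum_{a\in[-r,r]^2}K_k(a)w(i-a),\qquad i\in\Omega_k.$$
> The matrices $W_{l+1},\dots,W_L$ are arbitrary.

The networks of [1] have *causal* kernels, supported in $[0,r]^2$. The case $L=l$ is a fully convolutional network.

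For diagonal matrices $\Lambda_1,\dots,\Lambda_{L-1}\succeq0$ and $\Lambda_L=I$, define a quadratic form in the free vectors $w_0,\dots,w_L$:
$$Q_{\gamma,\Lambda}=\gamma^2|w_0|^2+\sum_{k=1}^{L-1}2w_k^\top\Lambda_kw_k+|w_L|^2-\sum_{k=1}^{L}2w_k^\top\Lambda_kW_kw_{k-1}.\tag{1}$$
We call the summands of the last sum *cross terms*. Up to a Schur complement in $w_L$, LipSDP is the problem
$$\gamma_{\rm SDP}=\inf\{\gamma\ge0: Q_{\gamma,\Lambda}\succeq0\text{ for some }\Lambda\}.$$
Let $w_0,\dots,w_L$ be the differences of the inputs, activations and outputs in two evaluations of the network. The slope restriction gives $w_k^\top\Lambda_k(w_k-W_kw_{k-1})\le0$ for $k<L$. Hence $Q_{\gamma,\Lambda}\le\gamma^2|w_0|^2-|w_L|^2$, and $\gamma_{\rm SDP}$ is a Lipschitz bound. If all $\|W_k\|\le1$, the choice $\Lambda_k=I$ shows that $\gamma_{\rm SDP}\le1$.

Put $\xi(i)=(w_0(i),\dots,w_l(i))$ and $\omega=w_{l+1}\in\mathbb R^p$. Then $Q=Q_{\gamma,\Lambda}$ splits as
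$$Q=\xi^\top C\xi-2\xi^\top B\omega+s_F(w_{l+1},\dots,w_L).\tag{2}$$
We call $C$ the *convolutional part* of $Q$. For $L=l$, the last two terms are absent and $p=0$.

In this notation, [1, Theorem 6] fixes a Roesser realization of the convolutions, with states $x_1,x_2$. It asks for $P_1,P_2,X\succeq0$ and multipliers, pixel-independent for $k\le l$, such that
$$\begin{aligned}&\sum_{j=1}^2\big(|x_j(i+e_j)|_{P_j}^2-|x_j(i)|_{P_j}^2\big)\le\gamma^2|w_0(i)|^2-|w_l(i)|_X^2+\sum_{k=1}^l2w_k(i)^\top\Lambda_k(w_k-K_k*w_{k-1})(i),\\&\sum_i|w_l(i)|_X^2-2\xi^\top B\omega+s_F\ge0\end{aligned}\tag{3}$$
for all signals. Here $|x|_P^2=x^\top Px$.

**Problem 1.** Find LMIs, of an order independent of the image size, whose optimal value is guaranteed to be close to $\gamma_{\rm SDP}$.

**Problem 2.** Determine how much memory such a certificate needs.

For an integer $m\ge1$, define the *window* and the states
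$$\mathcal W(i)=i-[0,r]\times[0,mr],\qquad x_j(i)=\xi|_{\mathcal W(i)\cap\mathcal W(i-e_j)}.\tag{4}$$
The vectors $x_1(i)$, $x_2(i)$ and $\xi(i)$ together list $\xi$ on $\mathcal W(i)$, so they determine $x_j(i+e_j)$ linearly. Thus (4) is a Roesser system driven by $\xi$. For $m=1$, it consists of the delay lines of [1, Example 1].

## III. Dissipativity with shift-varying storage

Let $\mathcal I$ be the finite set of pixels whose window meets some $\Omega_k$. Each monomial of $Q-s_F$ involves one or two pixels, and we assign it to their componentwise maximum. The *supply rate* $s_i$ is the sum of the terms assigned to $i$. It depends only on $\omega$ and on $\xi|_{\mathcal W(i)}$, and
$$Q=s_F+\sum_{i\in\mathcal I}s_i.$$

**Definition 1 (Shift-varying dissipativity).** The pair $(\gamma,\Lambda)$ is *feasible at level $m$* if there are symmetric matrices $Z_i\in\mathbb R^{p\times p}$ and quadratic forms $V_j^i$ in $(x_j(i),\omega)$, vanishing for $x_j(i)=0$, such that
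$$V_1^{i+e_1}+V_2^{i+e_2}\le V_1^i+V_2^i+s_i+\omega^\top Z_i\omega\qquad(i\in\mathcal I),\tag{5}$$
$$\sum_{i\in\mathcal I}\omega^\top Z_i\omega\le s_F\tag{6}$$
for all $w_0,\dots,w_L$. The infimum of all feasible $\gamma\ge0$ is denoted by $\gamma_m$.

The storage functions may be indefinite. Their dependence on $\omega$ replaces the interface matrix $X$ in (3).

Conditions (5) and (6) are LMIs in $(\gamma^2,\Lambda,V,Z)$. Each inequality (5) has order at most
$$(r+1)(mr+1)\sum_{k=0}^lc_k+p,$$
and (6) involves only the neurons of the fully connected layers. The number of LMIs and of variables is linear in the number of pixels.

We call a quadratic form in $\xi$ *local* if it is a sum of positive semidefinite forms, each depending on a single window. The next lemma shows that the fully connected layers cause no loss.

**Lemma 1 (Lossless interface).** The pair $(\gamma,\Lambda)$ is feasible at level $m$ if and only if $Q\succeq0$ and $C$ is local.

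*Proof.* Sum (5) over $\mathcal I$. The storage terms cancel, because $V_j^i=0$ unless both $i$ and $i-e_j$ lie in $\mathcal I$. Together with (6), this gives $Q\succeq0$. For $\omega=0$, the same sum expresses $C$ as the sum of the slacks in (5). Hence $C$ is local.

Conversely, let $C=\sum_{i\in\mathcal I}C_i$, where $C_i\succeq0$ is supported on $\mathcal W(i)$. Since $Q\succeq0$, the range of $B$ lies in that of $C$. Write $B=CT$ and set
$$Z_i=T^\top C_iT,\qquad q_i=(\xi-T\omega)^\top C_i(\xi-T\omega)\ge0.$$
Evaluating $Q$ at $\xi=T\omega$ proves (6).

The forms $\delta_i=s_i+\omega^\top Z_i\omega-q_i$ depend only on $\omega$ and $\xi|_{\mathcal W(i)}$. They vanish for $\xi=0$, and $\sum_i\delta_i=0$ by (2). Fix a monomial that occurs in one of them. The windows containing its pixels are indexed by a rectangle in $\mathcal I$, and its coefficients in the $\delta_i$ sum to zero over this rectangle.

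A function with sum zero on a connected graph is the divergence of a flow, as one sees by routing along a spanning tree. On an edge $(i-e_j,i)$ of the rectangle, the monomial is a function of $(x_j(i),\omega)$. Take the flow on this edge as its coefficient in $V_j^i$. Doing this for all monomials gives
$$\delta_i=\sum_{j=1}^2(V_j^{i+e_j}-V_j^i).$$
Then (5) is the inequality $q_i\ge0$. ∎

It remains to make the convolutional part local. Let $Q^\kappa$ be obtained from $Q$ by multiplying its first $l$ cross terms by $\kappa$, and let $C^\kappa$ be its convolutional part.

**Lemma 2 (Localization).** Let $Q\succeq0$ and $\kappa=\cos(\pi/(m+1))$. Then $Q^\kappa\succeq0$ and $C^\kappa$ is local.

*Proof.* Negating $w_k,\dots,w_L$ changes the sign of the $k$-th cross term and nothing else. By convexity, each cross term may be multiplied by any number in $[-1,1]$ without losing positive semidefiniteness. Thus $Q^\kappa\succeq0$.

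Put $\nu(i)=\lfloor i_2/r\rfloor$. At two pixels coupled by a convolution, the values of $\nu$ differ by $0$ or $1$. Accordingly, write
$$C=D-E_0-E_1,$$
where $D$ is diagonal and $E_j$ collects the cross terms with difference $j$. The substitution $w_k(i)\mapsto(-1)^{k+\nu(i)}w_k(i)$ negates $E_0$ and preserves $D$ and $E_1$. Hence, by convexity again,
$$C'=D-\kappa E_0-E_1\succeq0.$$

Let $\varphi(n)=\sqrt{2/(m+1)}\,\sin(\pi n/(m+1))$ for $1\le n\le m$, and $\varphi(n)=0$ otherwise. Then $\sum_n\varphi(n)^2=1$ and $\sum_n\varphi(n)\varphi(n+1)=\kappa$. With $\xi_t(i)=\varphi(\nu(i)-t)\xi(i)$, we obtain
$$\sum_{t\in\mathbb Z}\xi_t^\top C'\xi_t=\xi^\top(D-\kappa E_0-\kappa E_1)\xi=\xi^\top C^\kappa\xi.$$

Each summand is positive semidefinite and involves at most $mr$ consecutive values of $i_2$. It couples only pixels whose first coordinates differ by at most $r$. Complete the square in a variable with the smallest first coordinate, skipping variables with zero diagonal entry, since their rows vanish. This square involves at most $r+1$ consecutive values of $i_1$. The remainder is positive semidefinite and has the same bandwidth. Repeating this step writes the summand as a sum of squares, each supported on a window. ∎

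## IV. Lipschitz estimation with fully connected layers

The damping in Lemma 2 can be absorbed into the multipliers, which gives our main result.

**Theorem 1 (Lipschitz estimation with guaranteed accuracy).** For every hybrid Neural Network, $\gamma_1\ge\gamma_2\ge\cdots$ are upper bounds on the Lipschitz constant. For $m\ge2$,
$$\gamma_{\rm SDP}\le\gamma_m\le\frac{\gamma_{\rm SDP}}{\cos^l\!\big(\frac{\pi}{m+1}\big)}\le\exp\!\Big(\frac{\pi^2l}{(m+1)^2}\Big)\gamma_{\rm SDP}.\tag{7}$$
Moreover, suppose that the kernels are causal and that (3) holds for a realization whose states at $i$ are linear functions of $\xi$ on $i-[0,r]^2$. Then $\gamma_1\le\gamma$.

*Proof.* Lemma 1 gives $\gamma_{\rm SDP}\le\gamma_{m+1}\le\gamma_m$.

Let $Q_{\gamma,\Lambda}\succeq0$ and $\kappa=\cos(\pi/(m+1))>0$. Put $t_k=\kappa^{k-l}$ for $k\le l$, and $t_k=1$ for $k>l$. Since $\kappa t_kt_{k-1}=t_k^2$ for $1\le k\le l$, formula (1) gives
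$$Q^\kappa_{\gamma,\Lambda}(t_0w_0,\dots,t_Lw_L)=Q_{\gamma\kappa^{-l},\Lambda'}(w_0,\dots,w_L),\qquad\Lambda'_k=t_k^2\Lambda_k.$$
Rescaling the variables preserves positivity and locality. By Lemmas 1 and 2, the pair $(\gamma\kappa^{-l},\Lambda')$ is feasible at level $m$. The last inequality in (7) follows from $-\log\cos x\le x^2$ on $[0,\pi/3]$.

For the final claim, sum the first inequality of (3) over all pixels. The states are finitely supported, so the storage terms cancel. Hence $\xi^\top C\xi-\sum_i|w_l(i)|_X^2$ is local for $m=1$, and so is $C$. Adding the second inequality of (3) gives $Q\succeq0$, and Lemma 1 applies. ∎

The realizations of [1, Example 1] and [9] satisfy the hypothesis of the final claim. By (7), any $m\ge\max\{2,\pi\sqrt{l/\varepsilon}\}$ gives the factor $e^\varepsilon$. The memory therefore grows like $\sqrt l$, although the receptive field grows like $l$.

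**Remark 1.** The proof of (7) does not use that $K_k$ is the same at every pixel. It also covers strides and average pooling, if the layers are placed on sublattices and $r$ is measured in input pixels. If the windows cover the full height of the signals, the last step of Lemma 2 applies directly to $C$, and $\gamma_m=\gamma_{\rm SDP}$. For 1-D signals, this happens already at $m=1$.

For fully convolutional networks, a single LMI suffices. To show this, we associate with a symmetric form $q=\sum_{i,i'}\xi(i)^\top q(i,i')\xi(i')$ its *symbol*
$$\hat q(\theta)=\sum_{i,i'}q(i,i')e^{\jmath(i'-i)\cdot\theta},\qquad\jmath^2=-1.$$
The symbol is linear in $q$ and invariant under translation. The symbols of positive semidefinite forms on a fixed rectangle are the matrices $H^*H$, where $H$ is a trigonometric matrix polynomial with real coefficients and frequencies in that rectangle. They form a closed convex cone, because the mean of $\operatorname{tr}\hat q$ equals $\operatorname{tr}q$.

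**Corollary 1 (One LMI for all image sizes).** Let $L=l$, and let every hidden channel have a nonzero incoming weight. Let $\gamma_\infty$ be the supremum over $N$ of $\gamma_{\rm SDP}$ for $\Omega_0=\dots=\Omega_l=[0,N]^2$. Let $\bar\gamma_m$ be the optimal value of (5) on one full window, with $\Lambda,V_1,V_2$ independent of the pixel. Then, for $m\ge2$,
$$\gamma_\infty\le\bar\gamma_m\le\gamma_\infty\cos(\pi/(m+1))^{-l}.$$

*Proof.* The first inequality follows by summation over the pixels. Fix $\gamma$ above the right-hand side. By Theorem 1 and Lemma 1, for every $N$ there are multipliers for which $Q_{\gamma,\Lambda}$ is local.

Suppose a hidden neuron with multiplier $\lambda$ receives the weight $a\ne0$ from a neuron with multiplier $\lambda'$, where $\lambda'=\gamma^2/2$ for an input. The corresponding $2\times2$ minor of $Q$ gives $\lambda a^2\le4\lambda'$. By induction over the layers, the multipliers on $\Omega'=[lr,N-lr]^2$ are bounded independently of $N$.

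Restrict $Q$ to signals supported in $\Omega'$. The restriction is local. Its symbol, divided by $|\Omega'|$, is $\hat s+O(1/N)$, where $s$ is the supply rate formed with the multipliers averaged over $\Omega'$. Along a subsequence, these averages converge. By closedness, the limiting supply rate satisfies $\hat s=\hat q$ for a form $q\succeq0$ on $\mathcal W(0)$.

Since $s-q$ has symbol zero, the coefficients of the translates of each monomial sum to zero. So $s-q$ is a linear combination of differences between a monomial and a unit translate of it, both inside $\mathcal W(0)$. Therefore
$$s-q=\sum_{j=1}^2\big(V_j(x_j(e_j))-V_j(x_j(0))\big)$$
for suitable forms $V_1,V_2$, which gives (5). ∎

## V. Examples and lower bounds

The first level of the hierarchy can already improve on [1] by an unbounded factor.

**Example 1 (Averaging filter).** Take $l=1$, $L=2$, one channel, $\sigma=\mathrm{ReLU}$, and $K_1=(r+1)^{-2}$ on $[0,r]^2$. Let $W_2$ read one pixel $i_0$ whose receptive field lies in the image. The Lipschitz constant is $1/(r+1)$.

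Choose $\gamma=1/(r+1)$, the multiplier $1$ at $i_0$, and $0$ elsewhere. With $v=(K_1*w_0)(i_0)$,
$$Q=(\gamma^2|w_0|^2-v^2)+(w_1(i_0)-v)^2+(\omega-w_1(i_0))^2.$$
The first term is local by the Cauchy–Schwarz inequality. Hence $\gamma_1=1/(r+1)$, which is exact.

In (3), the second inequality forces $X\ge1$. Summing the first along $w_1=K_1*w_0$ gives $\gamma^2|w_0|^2\ge X|K_1*w_0|^2$ for inputs of every size. The filter has gain one, so (3) requires $\gamma\ge1$ for every realization.

We now turn to Problem 2. The obstruction is a trigonometric version of Choi's form [18].

**Lemma 3.** Let $m\ge1$, $\eta=1/(8000m)$, $d_j=2-2\cos\theta_j$, and
$$F_0(\theta)=\begin{pmatrix}\eta^2+2d_1&-\eta\sin\theta_1&-\eta\sin\theta_2\\-\eta\sin\theta_1&d_1+2d_2&-\sin\theta_1\sin\theta_2\\-\eta\sin\theta_2&-\sin\theta_1\sin\theta_2&d_2+2\eta^2\end{pmatrix}.$$
Then $0\preceq F_0\preceq27I$. However, $F_0+\eta^2I/100$ is not of the form $H^*H$ with $H$ a trigonometric matrix polynomial of degree at most $m$ in each variable.

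*Proof.* Replacing $d_j$ by $\sin^2\theta_j\le d_j$ gives a matrix whose principal minors of orders one and two are nonnegative. Its determinant is $4(abc+ab^2+bc^2+ca^2)$, where $(a,b,c)=(\eta^2,\sin^2\theta_1,\sin^2\theta_2)$. Thus $F_0\succeq0$. Also $\operatorname{tr}F_0\le27$.

Suppose that $H$ exists, with columns $h_0,h_1,h_2$. The diagonal entries give $|h_k(\theta)|\le2(\eta+|\theta_1|+|\theta_2|)$. The function
$$\Pi(\theta)=(2m+1)^{-2}\sum_{a\in[-m,m]^2}e^{\jmath a\cdot\theta}$$
satisfies $|\Pi|\le1$ and $|\theta_j\Pi|\le\pi/(2m)$ for $|\theta_1|,|\theta_2|\le\pi$. Hence $|\Pi h_k|\le9/m$.

By Bernstein's inequality, differentiating a trigonometric polynomial of degree $n$ multiplies its supremum norm by at most $n$. So all second derivatives of $\Pi h_k$ are bounded by $36m$, and those of $\Pi$ by $m^2$. Since $\Pi(0)=1$ and $\nabla\Pi(0)=0$, the second derivatives of $h_k$ at $0$ are bounded by $40m$.

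From now on we evaluate at $\theta=0$ and use real inner products. We have shown that
$$|\langle h_k,\partial_j\partial_{j'}h_{k'}\rangle|\le2\eta\cdot40m=0.01.$$
Put $a_0=h_0/\eta$, $a_1=\partial_1h_1$ and $a_2=\partial_2h_2$. The diagonal entries and their second derivatives give
$$\begin{aligned}|a_0|^2,\ |a_1|^2,\ |a_2|^2&\le1.01,\\|\partial_1h_0|^2,\ |\partial_2h_1|^2,\ |h_2/\eta|^2&\le2.01,\\|h_1/\eta|^2,\ |\partial_1h_2|^2,\ |\partial_2h_0|^2&\le0.01.\end{aligned}$$
Applying $\partial_1$, $\partial_2$ and $\partial_1\partial_2$ to the three off-diagonal entries gives
$$\begin{aligned}\langle a_0,a_1\rangle+\langle\partial_1h_0,h_1/\eta\rangle&=-1,\\\langle a_0,a_2\rangle+\langle\partial_2h_0,h_2/\eta\rangle&=-1,\\\langle a_1,a_2\rangle+\langle\partial_2h_1,\partial_1h_2\rangle&\le-0.98.\end{aligned}$$
The second term in each line has modulus at most $0.15$. Thus $|a_0+a_1+a_2|^2\le3.03-6\cdot0.83<0$, a contradiction. ∎

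The next theorem shows that this defect compounds from layer to layer.

**Theorem 2 (Optimality of the rate).** For all $l,r,m\ge1$, there is a fully convolutional network with $l$ layers and three channels such that
$$\gamma_{\rm SDP}\le1,\qquad\gamma_m\ge(1+10^{-12}m^{-2})^l.$$
This remains true if the windows are enlarged to $i-[0,mr]^2$.

*Proof.* Let $J=\operatorname{diag}(\jmath,1,1)$ and $F=J^*F_0J$. The Fourier coefficients of $F$ are real, so
$$G=I-F/27=\sum_{a\in[-1,1]^2}K(a)e^{-\jmath a\cdot\theta}$$
defines a real kernel $K$ of gain at most one.

Let $\Sigma$ be the closed cone of symbols of positive semidefinite forms in a three-channel signal $\zeta$ on $[0,m]^2$. By Lemma 3, there is a linear functional $\mathcal E$ that is nonnegative on $\Sigma$ and satisfies $\mathcal E(F+\eta^2I/100)<0$. Since $F$ is the symbol of a form on $[0,1]^2$, we have $F+MI\in\Sigma$ for large $M$. Hence $\mathcal E(I)>0$, and we normalize $\mathcal E(I)=1$. Then
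$$t:=\mathcal E(G)>1+\eta^2/2700>1+5\cdot10^{-12}m^{-2}.$$

We apply $\mathcal E$ to forms through their symbols. The quadratic form
$$e\mapsto\mathcal E\big[e^\top\zeta(0)\cdot e^\top(t\zeta-K*\zeta)(0)\big]$$
on $\mathbb R^3$ has trace zero, so it vanishes at the vectors of some orthonormal basis. We use this basis for the channels, which does not change the gain. For every channel $j$ and pixel $i$, we then have
$$\mathcal E\big[\zeta_j(i)\,(t\zeta-K*\zeta)_j(i)\big]=0.\tag{8}$$

Give every layer the weights $K(a)$ at the offsets $ra$, and let $\Omega_k=[kr,(N-k)r]^2$. All $\|W_k\|\le1$, so $\gamma_{\rm SDP}\le1$.

Let $(\gamma,\Lambda)$ be feasible, so that $Q$ is local. Substitute $w_k(ri)=t^k\zeta(i)$ for $ri\in\Omega_k$, and $w_k=0$ at all other pixels. Each window then involves $\zeta$ only on a translate of $[0,m]^2$. Therefore $\mathcal E[Q]\ge0$. By (8), every term containing a hidden multiplier contributes zero. What remains is
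$$0\le\gamma^2(N+1)^2-t^{2l}(N+1-2l)^2.$$
Choosing $N$ large proves the claim. ∎

By Theorems 1 and 2, the supremum of $\gamma_m/\gamma_{\rm SDP}$ over all networks is $\exp(\Theta(l/m^2))$ for $m\ge2$. This solves Problem 2 for storage functions with finite memory.

One could instead adapt a recursive realization to the kernel. For a single layer, some finite realization makes the LMI of [1, Theorem 4] exact [23, Theorem 1.3]; see also [22], [24]. We show that it may have to be quadratically larger than the realization with $2cr$ states from [9]. Below, a *sum of squares of degree $\Delta$* is a function $\sum_\nu|h_\nu|^2$ on the torus $|z_1|=|z_2|=1$, with trigonometric polynomials $h_\nu$ of degree at most $\Delta$ in each variable.

**Lemma 4.** For all $n,\Delta\ge1$, there is a trigonometric polynomial $f>0$ with real coefficients and degree at most $3n$ in each variable that has the following property. If a polynomial $\chi$ has no zeros in the open bidisk and $\deg_{z_1}\chi+\deg_{z_2}\chi<n^2$, then $|\chi|^2f$ is not a sum of squares of degree $\Delta$.

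*Proof.* The Motzkin polynomial $M_\eta(a,b)=a^4b^2+a^2b^4-3\eta^2a^2b^2+\eta^6$ is nonnegative, and $M_1$ is not a sum of squares of polynomials [19]. Let $\phi$ be the monic polynomial with the $n$ simple zeros $-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2$. Put
$$g_\eta(s,t)=M_\eta\big(\phi(t),\phi(s-nt)\big).$$
The polynomials $\phi(t)$ and $\phi(s-nt)$ have $n^2$ transversal common real zeros, whose $s$-coordinates differ by nonzero integers.

Substitute $z_j=(1+\jmath y_j)/(1-\jmath y_j)$ and let $\rho=(1+y_1^2)(1+y_2^2)$. For $\eta,\delta>0$,
$$f_{\eta,\delta}=\rho^{-3n}g_\eta\big(y_1,(y_2-y_1)/\delta\big)+\delta$$
is a positive trigonometric polynomial of degree at most $3n$ in each variable. Its coefficients are real because $g_\eta$ is even.

Suppose that for every $\eta,\delta$ some $\chi$ violates the claim. Clear denominators and put $y_1=s$, $y_2=s+\delta t$. We obtain a polynomial $\tilde\chi(s,t)$ of total degree less than $n^2$ such that
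$$|\tilde\chi|^2\rho^{2\Delta}(g_\eta+\delta\rho^{3n})$$
is a sum of squares of real polynomials. Moreover, $\tilde\chi\neq0$ wherever $\operatorname{Im}s>0$ and $\operatorname{Im}(s+\delta t)>0$.

Normalize the coefficients of $\tilde\chi$ and let $\delta\to0$ along a convergent subsequence. By Hurwitz's theorem, the nonzero limit $\chi_\eta$ has no zeros on $\{\operatorname{Im}s>0\}\times\mathbb C$. It is therefore independent of $t$. Sums of squares of bounded degree form a closed cone, so
$$|\chi_\eta(s)|^2(1+s^2)^{4\Delta}g_\eta(s,t)\tag{9}$$
is a sum of squares.

The polynomial $\chi_\eta$ has fewer than $n^2$ zeros. So for one of the $n^2$ common zeros $(s_0,t_0)$, it does not vanish in $|s-s_0|<1/2$. Let $\eta\to0$ along a sequence for which this point is fixed. Factoring $\chi_\eta$ shows that $\chi_\eta(s_0+\eta s)/\chi_\eta(s_0)\to1$.

Evaluate (9) at $(s_0+\eta s,t_0+\eta t)$ and divide by $\eta^6|\chi_\eta(s_0)|^2$. The limit is a positive multiple of $M_1$ composed with an invertible linear map. It cannot be a sum of squares, a contradiction. ∎

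**Theorem 3 (Exact realizations need quadratically many states).** Let $r\ge2$, and suppose that
$$n:=\big\lfloor\tfrac13\lfloor r/2\rfloor\lceil c/3\rceil\big\rfloor\ \ge\ \lfloor cr/27\rfloor$$
is positive. Then there is a causal convolutional layer of order $r$, with $c$ input and output channels and gain below one, that has the following property. No Roesser realization of it with fewer than $n^2$ states admits $P_1,P_2\succeq0$ such that
$$\sum_{j=1}^2\big(|x_j(i+e_j)|_{P_j}^2-|x_j(i)|_{P_j}^2\big)\le|u(i)|^2-|y(i)|^2\tag{10}$$
along all trajectories with input $u$, output $y$ and zero boundary states.

*Proof.* Let $R=\lfloor r/2\rfloor$ and $b=\lceil c/3\rceil-1$. Take $f$ from Lemma 4 with $\Delta=n^2+Rb$. Let $\psi(z)\in\mathbb C^c$ list the $3b+1$ monomials $1$, $z_1^{Ra}$, $z_2^{Ra}$, $z_2^{-Ra}$ for $1\le a\le b$, padded with zeros.

We have $3n\le R(b+1)$. So each monomial of $f$, or its conjugate, equals some product $\bar\psi_j\psi_k$ times a monomial of degree at most $R$ in each variable. Hence $f=\psi^*\Phi_0\psi$ for a Hermitian trigonometric matrix $\Phi_0$ with real coefficients and degree at most $R$.

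Let the rows of $Y(z)$ express that consecutive entries in the three chains of monomials differ by the factor $z_1^R$, $z_2^R$ or $z_2^{-R}$, and that the padding entries vanish. On the torus, $\ker Y$ is spanned by $\psi$, and $Y^*Y$ has degree at most $R$. By compactness, $\Phi=\Phi_0+\tau Y^*Y$ is positive definite on the torus for large $\tau$, and still $\psi^*\Phi\psi=f$. With $z_1,z_2$ denoting delays,
$$G_\mu=(z_1z_2)^R(I-\mu\Phi)$$
is a causal layer of order at most $r$. Its gain is below one for small $\mu>0$.

Suppose that each such $G_\mu$ satisfies (10) with fewer than $n^2$ states. Put $P=\operatorname{diag}(P_1,P_2)$, and let $x^+$ denote the successor states. By (10), the map $(P^{1/2}x,u)\mapsto(P^{1/2}x^+,y)$ is a well-defined contraction on the subspace of reachable values. Extend it by zero on the orthogonal complement. This gives a realization $U=\begin{pmatrix}\mathbf A&\mathbf B\\\mathbf C&\mathbf D\end{pmatrix}$ of $G_\mu$, of the same size, with $\|U\|\le1$.

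Let $\mathbf Z=\operatorname{diag}(z_1I,z_2I)$ and $\chi=\det(I-\mathbf{AZ})$. On the torus,
$$|\chi|^2\mu\Phi(2I-\mu\Phi)=|\chi|^2(I-G_\mu^*G_\mu)=H_\mu^*H_\mu,$$
where
$$H_\mu=\chi\,(I-U^\top U)^{1/2}\begin{pmatrix}\mathbf Z(I-\mathbf{AZ})^{-1}\mathbf B\\I\end{pmatrix}$$
is a polynomial of degree at most $n^2$. The identity shows that $H_\mu/\sqrt\mu$ is bounded on the torus.

Let $\mu\to0$ along a sequence for which the state dimensions are fixed and both $U$ and $H_\mu/\sqrt\mu$ converge. In the limit, $2|\chi|^2\Phi=H^*H$, and hence $2|\chi|^2f=|H\psi|^2$. The limiting $\mathbf A$ is a contraction, so $\chi$ has no zeros in the open bidisk. Its two partial degrees sum to less than $n^2$. This contradicts Lemma 4. ∎

**Remark 2.** Take $f$ from Lemma 4 with $n=1$ and $\Delta=6$, and let $G_\mu=(z_1z_2)^3(1-\mu f)$. For small $\mu$, this single-channel $7\times7$ kernel has gain below one. By closedness, $1-|G_\mu|^2=\mu f(2-\mu f)$ is not a sum of squares of degree six. If (10) held for the realization of [1, Example 1], the symbol of its slack would be such a sum. So that realization is not always exact, even on its reachable subspace. We do not settle the single-channel $3\times3$ case tested in [1].

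## VI. Conclusion

With pixel-dependent multipliers, and storage functions that also depend on the first fully connected layer, 2-D dissipativity recovers LipSDP to any prescribed accuracy. The order of the LMIs does not depend on the image size. For small $\varepsilon$, memory of order $r\sqrt{l/\varepsilon}$ is sufficient for relative error $\varepsilon$, and it is necessary in the worst case. Networks with fully connected layers need one LMI per pixel in this formulation, while fully convolutional networks need only one. Our results concern accuracy and problem size; we have not measured solver times.
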